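# Random Feature Regression with Exponentially and Doubly Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Lu and Misiakiewicz determined the limiting test error, training error and coefficient norm of random feature ridge regression (RFRR) on the sphere in $\mathbb R^d$. Their theorem requires the sample size $n$ and the width $p$ to be fixed powers of $d$, and the target to have random coefficients. We show that the polynomial scaling can be removed. We prove a non-asymptotic formula for the three quantities, valid for every deterministic target with a fourth moment. For activations such as ReLU and $\tanh$, its error is $\min(n,p)^{-1/2+o(1)}$ throughout the range $\log n\asymp\log p=o(d)$, and this exponent is optimal. For piecewise polynomial activations, the error is exponentially small in $d$ from $n,p=e^{\Theta(d)}$ up to $n,p=e^{o(d^2)}$. For ReLU it remains so up to $n,p=\exp(e^{cd})$, over a range of regularization that includes the double descent. The proof uses rotation invariance and Beckner's sharp Sobolev inequality in place of concentration of quadratic forms.

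## 1 Introduction

A learning curve records how the test error of a method depends on the number $n$ of samples and the number $p$ of parameters. The random feature model [RR07] is one of the few nonlinear models for which this curve can be computed exactly, and it has become a standard setting for studying overparametrization.

Let $x_1,\dots,x_n,w_1,\dots,w_p$ be independent and uniform on the unit sphere of $\mathbb R^d$, $d\ge4$. Given an activation $\sigma$, write $\sigma(x,w)=\sigma(\sqrt d\,\langle x,w\rangle)$ and $Z=(\sigma(x_i,w_j))\in\mathbb R^{n\times p}$. The labels are $y_i=f(x_i)+\varepsilon_i$. The noise is i.i.d., independent of the points and centered, with variance $\rho^2$ and a finite fourth moment. For $\lambda>0$, RFRR returns
$$\hat a=\arg\min_{a\in\mathbb R^p}\big\{|y-Za/\sqrt p|^2+\lambda|a|^2\big\},\qquad \hat f=p^{-1/2}\sum_j\hat a_j\sigma(\cdot,w_j).$$
We study
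$$R_{\rm test}=\|f-\hat f\|^2,\qquad R_{\rm train}=\frac1n\sum_i\big(y_i-\hat f(x_i)\big)^2,\qquad |\hat a|^2 .$$

Hu, Lu and Misiakiewicz [HLM24, Theorem 1] found the limits of these quantities when $p/d^{\kappa_1}$ and $n/d^{\kappa_2}$ converge, $\lambda$ is fixed, and the high-degree coefficients of $f$ are random. At such sizes only polynomials of bounded degree can be learned, so their theorem describes a bounded number of steps of the learning curve. Two questions remain:

1. Does an exact formula persist when $n$ and $p$ outgrow every power of $d$?
2. How accurate is it at finite $n$ and $p$?

### 1.1 Summary of the RFRR asymptotics beyond the polynomial scaling

Put $m=\min(n,p)$. Theorem 1 approximates the three quantities by deterministic expressions, with an explicit error factor $\mathcal E$. Theorem 2 bounds $\mathcal E$ as follows.

| Sizes | Activation | Error $\mathcal E$ |
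|---|---|---|
| $n,p$ fixed powers of $d$ | as in [HLM24] | $m^{-1/2}(\log d)^C$ |
| $\log n\asymp\log p=o(d)$ | e.g. ReLU, step, $\tanh$ | $m^{-1/2+o(1)}$ |
| $e^{cd}\le n,p\le e^{o(d^2)}$ | e.g. ReLU, shifted ReLU, step | $e^{-c'd}$ |
| $np\le\exp(e^{cd})$, $m>e^d$ | ReLU | $e^{-cd}$ |

The first three rows allow every fixed $\lambda>0$. The range of $\lambda$ in the last row is given in Theorem 2. The first row contains the theorem of [HLM24], and adds deterministic targets and a rate that is optimal up to logarithms. The last row shows that a large dimension of order $\log\log(np)$ suffices, where [HLM24] needs $d\ge(np)^c$.

Methods for the polynomial scaling single out one critical degree and incur constants that depend on it. Here the learned degree is unbounded, and can be far larger than $d$. We therefore avoid general quadratic forms in spherical harmonics. The few quadratic forms that the analysis needs are rotation invariant functions of the sample. Their conditional mean given one point is thus constant, and the Efron–Stein inequality over the *other* points bounds their variance. The cost is a ratio of fourth to second moments, which only has to be small compared with the effective number of parameters. Beckner's inequality supplies this gain at every degree.

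Section 2 states the results and Section 3 proves Theorem 1. Appendix A contains the a priori estimates, and Appendix B proves Theorem 2.

### 1.2 Related work

The scaling $n\asymp p\asymp d$ was solved by Mei and Montanari [MM22]. Polynomial scalings were treated away from the transitions in [GMMM21, MMM22], at the transitions for $p=\infty$ in [XHM22], and in full in [HLM24]. Misiakiewicz and Saeed [MS24] gave non-asymptotic bounds for kernel ridge regression ($p=\infty$). These cover deterministic targets on the sphere in the polynomial scaling.

The expression for the test error in Definition 2 is not new. It was predicted in [SKGB23]; see also [AZP24]. Defilippis, Loureiro and Misiakiewicz [DLM24] proved it, with a multiplicative error of order $m^{-1/2}$, under a Hanson–Wright inequality for the eigenfunctions. That hypothesis forces linear combinations of eigenfunctions to be sub-Gaussian. This fails for spherical harmonics, and [DLM24] leaves the sphere open. Related equivalents for teacher–student pairs appear in [WCMM26, OP26]. Local laws under optimal concentration of quadratic forms are proved in [FMPW26, MM26]. Predictions of this type have been used without proof when $d$ is sub-polynomial in $n$ [MVS24]. We know of no earlier proof for random features on the sphere outside the polynomial scaling.

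Our argument borrows several tools. The block linearization is used in [MM22, HLM24], and [MM22] uses rotation invariance to randomize a linear target. The separation of large and small eigenvalues follows [GMMM21, MMM22, MS24]. The two main external inequalities are from [Bec93] and [GMPT08].

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a function, with $\|\cdot\|=\|\cdot\|_2$. On operators, $\|\cdot\|$ is the operator norm. For a random variable, $\|X\|_{\mathbb P,q}=(\mathbb E|X|^q)^{1/q}$. For a kernel $G$, put $G_\omega=G(\cdot,\omega)$. The norm $\|\sigma\|_q=\|\sigma_w\|_q$ does not depend on $w$. Finally, $(g\otimes g')\varphi=g\,\langle g',\varphi\rangle$.

## 2 Main Results

### 2.1 Functional space over the sphere

Let $V_k$ be the space of spherical harmonics of degree $k$, with dimension $N_k$ and projection $\mathsf P_k$. The integral operator $T$ with kernel $\sigma(x,w)$ acts on $V_k$ as a scalar $\xi_k$, and $\|\sigma\|^2=\sum_kN_k\xi_k^2$.

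Beckner's sharp Sobolev inequality [Bec93] (see also [DZ16]), at exponent $4$ and for the uniform probability measure, states that
$$\|g\|_4^2\le\sum_{k\ge0}\gamma_k\|\mathsf P_kg\|^2,\qquad \gamma_k=\prod_{j=0}^{k-1}\frac{3(d-1)+4j}{(d-1)+4j}.\tag{1}$$

### 2.2 Assumptions

The activation is measurable, bounded on $[-\sqrt d,\sqrt d]$, and not almost everywhere zero there. In Theorem 1 it may depend on $d$.

**Definition 1 (Fixed point).** Let $\nu>0$ be the unique number such that, with $H=T^2(T^2+\nu)^{-1}$ and $s=\operatorname{Tr}H$,
$$s<m,\qquad \nu(n-s)(p-s)=p\lambda.\tag{2}$$
Put $h_k=\xi_k^2/(\xi_k^2+\nu)$, $s_2=\operatorname{Tr}H^2$, and
$$L=4+\log\big(np+\sup|\sigma|^2/\nu+\nu/(p\lambda)\big),$$
where the supremum is over $[-\sqrt d,\sqrt d]$.

Existence and uniqueness hold because $\nu(n-s)(p-s)$ increases from $0$ to $\infty$ on the interval where $s<m$. The number $s$ is the effective number of parameters.

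**Assumption 1 (with parameters $\Lambda\ge L$ and $K\ge1$).** Let $V_{\rm lo}$ be the sum of the spaces $V_k$ with $\xi_k^2>\Lambda\nu$. Let $\sigma_{\rm lo}$ be the part of the kernel in these degrees, and let $\sigma_{\rm hi}=\sigma-\sigma_{\rm lo}$. With $C_0$ a large absolute constant, the following hold.

(a) $\dim V_{\rm lo}\le s/(C_0L)$.

(b) $\sup_k(h_k\gamma_k)^2\le K$, $\ \|\sigma_{\rm hi}\|_4^4\le K(\nu s)^2$, and $\|\sigma_{\rm hi}\|_L^2\le\Lambda\nu s^2$.

(c) One of the following is true.

- (c1) $s\le(1-1/\Lambda)m$.
- (c2) $|n-p|\ge\max(n,p)/\Lambda$. Moreover, with probability at least $1-e^{-C_0L}$, every matrix obtained from $Z$ by deleting at most two rows or columns has smallest singular value at least $\sqrt{\nu np/\Lambda}$.

Condition (a) says that few eigenvalues lie far above $\nu$. Condition (b) allows very heavy tails, since $K$ may be almost as large as $s$. Condition (c) keeps the problem well conditioned. By (2), condition (c1) holds whenever $\lambda\ge n\nu/\Lambda$.

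### 2.3 Statement of the main theorems

**Definition 2 (Deterministic formulas).** Put
$$\mathsf F=\begin{pmatrix}\|(I-H)f\|^2+\rho^2\\ \langle f,H(I-H)f\rangle\end{pmatrix},\qquad \mathsf S=\begin{pmatrix}s_2&s-s_2\\ s-s_2&s_2\end{pmatrix},\qquad D=\begin{pmatrix}n&0\\0&p\end{pmatrix}.$$
Let $\mathsf R=(\mathsf R_1,\mathsf R_2)^{\mathsf T}$ solve
$$\mathsf R=\mathsf F+\mathsf SD^{-1}\mathsf R.\tag{3}$$

The column sums of $\mathsf SD^{-1}$ are less than one. Hence $\mathsf R$ is unique and $\mathsf R_t\ge\mathsf F_t\ge0$. Explicitly,
$$\mathsf R_1=n\,\frac{(p-s_2)\mathsf F_1+(s-s_2)\mathsf F_2}{(n-s_2)(p-s_2)-(s-s_2)^2}.$$

**Theorem 1 (Non-asymptotic formula).** There are absolute constants $C_0,C_*$ with the following property. Suppose that Assumption 1 holds and that
$$\mathcal E:=\Lambda^{C_*}\sqrt{K/s}\le1 .$$
For $f\in L^4$, put $\mathsf A=\mathsf R_1+K^{-1/2}\big(\|(I-H)f\|_4^2+\|\varepsilon_1\|_{\mathbb P,4}^2\big)$. Then
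$$\begin{aligned}
\big\|R_{\rm test}+\rho^2-\mathsf R_1\big\|_{\mathbb P,2}&\le\mathcal E\,\mathsf A,\\
\big\|(1-s/n)^{-2}R_{\rm train}-\mathsf R_1\big\|_{\mathbb P,2}&\le\mathcal E\,\mathsf A,\\
\big\|\nu|\hat a|^2-\mathsf R_2\big\|_{\mathbb P,2}&\le\mathcal E\,(\mathsf A+\mathsf R_2).
\end{aligned}$$

By (1), $\mathsf A\le\mathsf R_1+4\|f\|_4^2+\|\varepsilon_1\|_{\mathbb P,4}^2$. The first two bounds are therefore relative errors when these norms are bounded and $\rho$ is bounded below. They are also relative errors, however small the risk, when $(I-H)f$ and the noise have kurtosis $O(K)$.

For the next theorem, fix a compact interval $I$. Let $\operatorname{dist}_k(\sigma)$ be the distance in $L^2(I)$ from $\sigma$ to the polynomials of degree at most $k$.

**Theorem 2 (From polynomial to doubly exponential sizes).** Fix $\sigma$ with $|\sigma(x)|\le C(1+|x|)^C$, and let $n,p,\lambda$ depend on $d\to\infty$. In each case below, Theorem 1 applies for all large $d$ with the stated $\mathcal E$.

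1. Suppose that $p/d^{\kappa_1}$ and $n/d^{\kappa_2}$ have positive finite limits for some $\kappa_1,\kappa_2>0$, and that $\lambda>0$ is fixed. With $\ell=\lceil\min(\kappa_1,\kappa_2)\rceil$, suppose that the Hermite coefficients $\mu_0,\dots,\mu_\ell$ of $\sigma$ are nonzero and $\mu_{>\ell}^2=\sum_{k>\ell}\mu_k^2>0$. Then $\mathcal E\le m^{-1/2}(\log d)^{O(1)}$.

2. Suppose that $m\ge d^c$, $\log(np)=O(\log m)$, $\log m=o(d)$ and $|\log\lambda|=o(\log m)$. If $\operatorname{dist}_k(\sigma)\ge ce^{-Ck}$ for all $k$, then $\mathcal E\le m^{-1/2+o(1)}$.

3. Suppose that $m\ge e^{cd}$, $\log(np)=o(d^2)$ and $|\log\lambda|=o(d)$. If $\operatorname{dist}_k(\sigma)\ge c(k+1)^{-C}$ for all $k$, then $\mathcal E\le e^{-c'd}$ for some $c'>0$.

4. Let $\sigma(x)=\max(x,0)$, and let $c_*>0$ be a small absolute constant. If $np\le\exp(e^{c_*d})$ and $e^d\le s\le(1-e^{-c_*d})m$, then $\mathcal E\le e^{-c_*d}$.

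The condition on $\sigma$ in part 3 holds for every function with finitely many polynomial pieces and a genuine break point. The weaker condition in part 2 also holds for $\tanh$ and the logistic function (Appendix B.3). In part 4, $s$ decreases continuously from $m$ to $0$ as $\lambda$ runs over $(0,\infty)$, so the condition on $s$ specifies an interval of $\lambda$.

### 2.4 Discussion

**The polynomial scaling.** In part 1, $h_k\to1$ for $k<\ell$, $\sup_{k>\ell}h_k\to0$, and $(I-\mathsf SD^{-1})^{-1}$ stays bounded (Appendix B.2). Up to $o(1)$, the vector $\mathsf R$ is thus linear in $\|\mathsf P_\ell f\|^2$ and $\|\mathsf P_{>\ell}f\|^2+\rho^2$, with coefficients that do not depend on $f$.

The random targets of [HLM24] satisfy $\mathbb E\|f\|_4^4=O(1)$, and their two energies concentrate. Theorem 1 applies to them conditionally on $f$, so our coefficients have the limits found there. For example, when $\kappa_1=\kappa_2=\ell$, their fixed points are the limits of $\tau_1=(1-s/n)\mu_{>\ell}^2/\lambda$ and $\tau_2=(1-h_\ell)\tau_1$.

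Their formulas consequently hold for all deterministic targets that are bounded in $L^4$. Some condition beyond a bound in $L^2$ is necessary. If $f$ is the normalized indicator of a set of measure $e^{-d}$ and $\rho=0$, then all labels vanish with high probability, whereas the predicted training error is positive for $n=O(p)$.

**Optimality of the rate.** Take $f=0$, Gaussian noise and $s\asymp n\asymp p$, so that $\mathsf R_1-\rho^2\ge c\rho^2$. Then $R_{\rm test}$ is a $\chi_n^2$ variable times an independent factor. The density of $\log\chi^2_n$ is at most $C\sqrt n$. Hence $\mathbb P(|R_{\rm test}/x-1|\le\eta/\sqrt n)\le C\eta$ for every $x>0$ and $\eta\le1/2$. No deterministic formula has relative error $o(m^{-1/2})$.

**The ReLU curve at super-polynomial sizes.** For ReLU, $s_2=o(s)$ whenever $\log s/\log d\to\infty$ (Appendix B.4). If also $s\le(1-c)m$, then
$$\mathsf R_1=(1+o(1))\,\frac{n(p\,\mathsf F_1+s\,\mathsf F_2)}{np-s^2}.$$
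The noise then contributes $\rho^2np/(np-s^2)$ to $R_{\rm test}+\rho^2$. The term $s_2$, which creates the peaks at $n\approx N_k$ in the polynomial scaling, has disappeared. The double descent at $n=p$ remains.

**Limitations.** We do not treat $\lambda=0$, and the bounds give nothing in fixed dimension. We do not claim that the rate $e^{-cd}$ or the threshold $\exp(e^{cd})$ is sharp.

## 3 Proof of Theorem 1

### 3.1 Some background and notations

Replacing $(\sigma,\lambda)$ by $(\sigma/\sqrt\nu,\lambda/\nu)$ preserves $\hat f$ and multiplies $\hat a$ by $\sqrt\nu$. We therefore assume $\nu=1$, so that $p\lambda=(n-s)(p-s)$. Put $\delta=\sqrt{K/s}$.

In this section and in Appendix A, both $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le\Lambda^CY$ for an absolute constant $C$. Since $\mathcal E\le1$, we may assume $K\le s$ and $s\ge4\Lambda$. Assumption 1(a) gives
$$s-s_2\ge\frac{s-\dim V_{\rm lo}}{1+\Lambda}\gtrsim s.\tag{4}$$

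Write $\|g\|_*=\|g\|+K^{-1/4}\|g\|_4$. We have $h_k\ge1/2$ on $V_{\rm lo}$, and $\xi_k^2\le2\Lambda h_k$ in the other degrees. Thus (1) and Assumption 1(b) give
$$\|g\|_*\lesssim\|g\|\ \ (g\in V_{\rm lo}),\qquad \|Hg\|_*+\|T_{\rm hi}\,g\|_*\lesssim\|g\|\ \ (g\in L^2),\qquad\|\sigma_{\rm hi}\|_*\lesssim\sqrt s.\tag{5}$$

**Two copies of the sphere.** Let $\Omega=\Omega_1\sqcup\Omega_2$, where each copy carries its uniform probability measure. The *design* $(\omega_i)_{i\le n+p}$ consists of the covariates, placed in $\Omega_1$, and the weights, placed in $\Omega_2$. Whenever an index $i$ appears, $t\in\{1,2\}$ denotes its type, so that $\omega_i\in\Omega_t$. Set
$$(n_1,n_2)=(n,p),\qquad(\iota_1,\iota_2)=(1,-1),\qquad\pi_t=s/n_t .$$
Let $\Pi_t$ be the restriction to type $t$, acting on functions or on vectors. Put $\iota=\Pi_1-\Pi_2$ and $D=n\Pi_1+p\Pi_2$. For a vector $\theta$, put $|\theta|_\pm=|D^{\pm1/2}\theta|$.

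Let $\mathcal T(\omega,\omega')$ equal $\sigma(\omega,\omega')$ when the types differ, and $0$ otherwise. We identify a vector $\theta$ with the measure that gives mass $\theta_i$ to $\omega_i$, so that $\mathcal T\theta=\sum_i\theta_i\mathcal T_{\omega_i}$. For a function $g$, let $g^\sharp=(g(\omega_i))_i$. Define a matrix $Q$ and a symmetric operator $M$ by
$$Q=\begin{pmatrix}(n-s)I&Z\\Z^{\mathsf T}&-(p-s)I\end{pmatrix},\qquad M\varphi=\mathcal T\varphi-\mathcal TQ^{-1}(\mathcal T\varphi)^\sharp .$$
With $G=(Z^{\mathsf T}Z+p\lambda)^{-1}$ and $G'=(ZZ^{\mathsf T}+p\lambda)^{-1}$,
$$Q^{-1}=\begin{pmatrix}(p-s)G'&ZG\\GZ^{\mathsf T}&-(n-s)G\end{pmatrix}.\tag{6}$$

**Targets.** A *target* is a function $F\in L^4(\Omega)$ together with noise on the points of type 1. We put $\varepsilon_i=0$ on type 2 and $\rho_t^2=\mathbb E\varepsilon_i^2$. Define
$$Y=F^\sharp+\varepsilon,\qquad\theta=Q^{-1}Y,\qquad r=F-\mathcal T\theta .$$
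For $u\in\{1,2\}$, we study two kinds of statistics:
$$U_u=\|\Pi_ur\|^2+\rho_u^2\quad\text{(first kind)},\qquad U_u=|\Pi_u\theta|_+^2\quad\text{(second kind)}.$$
For $F=(f,0)$, the normal equations give $\theta=\big((y-Z\hat a/\sqrt p)/(n-s),\ \hat a/\sqrt p\big)$. Hence
$$\|\Pi_1r\|^2=R_{\rm test},\qquad|\Pi_1\theta|_+^2=(1-s/n)^{-2}R_{\rm train},\qquad|\Pi_2\theta|_+^2=|\hat a|^2.\tag{7}$$

With $J=T(I+T^2)^{-1}$, the deterministic approximation of $r$ is
$$\bar r=(I+\mathcal T\iota)^{-1}F=\begin{pmatrix}I-H&J\\-J&I-H\end{pmatrix}F .$$
We take the version for which $F=\bar r+\mathcal T\iota\bar r$ holds pointwise. Put $\bar Y=\bar r^\sharp+\varepsilon$ and $\mathsf F_t=\mathbb E\bar Y_i^2$. Since $J^2=H(I-H)$, this agrees with Definition 2 when $F=(f,0)$. By construction,
$$Y=\bar Y+(\mathcal T\iota\bar r)^\sharp,\qquad r=\bar r+M\iota\bar r-\mathcal TQ^{-1}\bar Y.\tag{8}$$

We say that a target has *scales* $A_1,A_2>0$ if, with $A=\min(A_1,A_2)$,
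$$\mathbb E\bar Y_i^2\lesssim A_t,\qquad\mathbb E\bar Y_i^4\lesssim KA_t^2,\qquad\pi_tA_t\lesssim A.\tag{9}$$
Two targets will be used.

- The target $(f,0)$ has scales $A_1=\mathsf A$ and $A_2=\mathsf A+\mathsf R_2$; the case $\mathsf A=0$ is trivial. Indeed, (1) gives $\|Jf\|_4^2\le\sqrt K\langle f,(I-H)f\rangle\le\sqrt K(\mathsf F_1+\mathsf F_2)$. Also, (3) and (4) give $\pi_2\mathsf R_2\lesssim\mathsf R_1$.

- For fixed $\omega\in\Omega_t$, the noiseless target $\mathcal T_\omega$ has $\mathsf F_u=\mathsf S_{ut}$ and scales $A_1=A_2=s$. Indeed, the components of $\bar r$ are $\pm H_\omega$ and $J_\omega$. By (1), $\|H_\omega\|_4^2\le\sqrt Ks$. Applying (5) to $J_\omega=(I-H)\sigma_{{\rm lo},\omega}+\sigma_{{\rm hi},\omega}-H\sigma_{{\rm hi},\omega}$ gives $\|J_\omega\|_*\lesssim\sqrt s$.

**Removing a point.** A *sub-design* is obtained by deleting points while keeping the numbers $n_t$ and $s$ unchanged. Its vectors and inverse matrices are padded with zeros. A superscript $(i)$ denotes deletion of $\omega_i$. Let $e_i$ be the $i$-th basis vector, and define
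$$\beta_i=(Q^{(i)})^{-1}\mathcal T_{\omega_i}^\sharp,\qquad b_i=e_i-\beta_i,\qquad g_i=\mathcal Tb_i=M^{(i)}_{\omega_i},$$
$$q_i=\iota_t(n_t-s)+g_i(\omega_i),\qquad v_i=r^{(i)}(\omega_i)+\varepsilon_i .$$
The Schur complement formula reads $Q^{-1}=(Q^{(i)})^{-1}+b_ib_i^{\mathsf T}/q_i$. It implies
$$\begin{gathered}Q^{-1}e_i=b_i/q_i,\qquad\theta_i=v_i/q_i,\qquad\theta=\theta^{(i)}+\theta_ib_i,\\ r=r^{(i)}-\theta_ig_i,\qquad M=M^{(i)}-g_i\otimes g_i/q_i.\end{gathered}\tag{10}$$
By (6), $q_i=1/(Q^{-1})_{ii}$ has sign $\iota_t$.

**Invariance.** Call a function of the design *invariant* if it is unchanged when one rotation is applied to all the points. The variable $q_i$ is an example. Since rotations act transitively on the sphere,
$$\text{an invariant function is independent of }(\omega_i,\varepsilon_i)\text{ for each single }i.\tag{11}$$

### 3.2 Steps of the proof

We first state bounds of the correct order. We then prove that $q_i$ and $U_u$ concentrate, and finally compute $\mathbb EU_u$. The Efron–Stein inequality is used in the form $\operatorname{Var}X\le\sum_i\mathbb E(X-X^{(i)})^2$, where $X^{(i)}$ does not depend on $(\omega_i,\varepsilon_i)$ [BLM13, Theorem 3.1].

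#### 3.2.1 A priori bounds

The next two propositions are proved in Appendix A.

**Proposition 1.** There is an invariant event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le e^{(C-C_0/C)L}$, where $C$ does not depend on $C_0$, on which the following hold.

(i) In every sub-design missing at most two points, $\|M\varphi\|_*\lesssim\|\varphi\|$ and $\|\mathcal TQ^{-1}\zeta\|_*\lesssim|\zeta|_-$ for all $\varphi$ and $\zeta$.

(ii) In every sub-design missing at most one point, and for each of its points $\omega_i$,
$$\|g_i\|_*+|\beta_i|_+\lesssim\sqrt s,\qquad n_t\lesssim|q_i|\lesssim n_t .$$

**The event $\mathcal G^c$ is negligible.** The matrix $\iota Q$ is the sum of an antisymmetric matrix and a diagonal matrix with entries $n_t-s\ge e^{-2L}$. Hence $\|Q^{-1}\|\le e^{2L}$ in every sub-design. It follows that $M,g_i,\beta_i$ and $q_i^{\pm1}$ are always bounded by $e^{CL}$. By (8), the quantities $\theta$, $r-\bar r$ and $v_i$ are bounded by $e^{CL}\mathcal Y$, where $\mathcal Y=\|\bar r\|+\sum_i|\bar Y_i|$.

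Every expectation below has degree $j\le4$ in the latter quantities. By (9) and (11),
$$\mathbb E[\mathcal Y^j1_{\mathcal G^c}]\lesssim e^{CL}\,\mathbb P(\mathcal G^c)\,A^{j/2}.$$
Every claimed bound of degree $j$ is at least $e^{-CL}A^{j/2}$. These exponents do not depend on $C_0$. We fix $C_0$ so large that the contribution of $\mathcal G^c$ is absorbed, and use Proposition 1 inside expectations without further comment.

**Proposition 2.** Consider a target satisfying (9) and a sub-design missing at most two points. Put $\bar\theta_i=\iota_t\bar Y_i/n_t$ on its points. Then
$$\mathbb E\big(|\theta-\bar\theta|_++\|r-\bar r\|_*\big)^4\lesssim A^2 .$$

We have $v_i=\bar Y_i+(r^{(i)}-\bar r)(\omega_i)$, and $\omega_i$ is independent of $r^{(i)}$. Also, $K\le n_u$ gives $\mathbb E|\Pi_u\bar\theta|_+^4\lesssim A_u^2$. Proposition 2 therefore yields, for both kinds of statistics,
$$\mathbb EU_u^2\lesssim A_u^2,\qquad\mathbb Ev_i^2\lesssim A_t,\qquad\mathbb Ev_i^4\lesssim KA_t^2.\tag{12}$$
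The first bound holds with up to two points missing, and the other two with up to one.

#### 3.2.2 Concentration of the Schur complements

**Proposition 3.** We have $\|q_i-\iota_tn_t\|_{\mathbb P,2}\lesssim\delta s$. Consequently, the invariant variable $\alpha_i=\iota_tn_t/q_i-1$ satisfies $\|\alpha_i\|_{\mathbb P,2}\lesssim\delta\pi_t$.

*Proof.* **Step 1: the variance.** By (11), we may fix $\omega_i$ and apply Efron–Stein to the other points. By (10), deleting a point $\omega_j$ of type $u$ changes $q_i$ by $g(\omega_i)^2/q$. Here $g$ and $q$ denote $g_j$ and $q_j$ in the sub-design without $\omega_i$. They are independent of $\omega_i$, so
$$\mathbb E\frac{g(\omega_i)^4}{q^2}\le\mathbb E\frac{\|g\|_4^4}{q^2}\lesssim\frac{Ks^2}{n_u^2}.$$
Summing over $j$ gives $\operatorname{Var}q_i\lesssim Ks^2/m\le\delta^2s^2$.

**Step 2: an equation for the mean.** Define $\eta_t$ by $\mathbb Eq_i=\iota_tn_t/\eta_t$. Then $\eta_t>0$ and $1\lesssim\eta_t\lesssim1$. Put $\eta=\eta_1\eta_2$, $E=\eta_1\Pi_1-\eta_2\Pi_2$, and
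$$\bar M=\mathcal T(I+E\mathcal T)^{-1}=(I+\eta T^2)^{-1}\begin{pmatrix}\eta_2T^2&T\\T&-\eta_1T^2\end{pmatrix}.$$
We have $\|\bar M\|\lesssim1$ and $\|\bar M_\omega\|^2\lesssim s$. Multiply $M=\mathcal T-\sum_iq_i^{-1}g_i\otimes\mathcal T_{\omega_i}$ on the right by $(I+E\mathcal T)^{-1}=I-E\bar M$, and take the trace of a diagonal block:
$$\operatorname{Tr}\Pi_u(M-\bar M)\Pi_u=\operatorname{Tr}(\Pi_uME\bar M)-\sum_iq_i^{-1}\langle\Pi_ug_i,\bar M_{\omega_i}\rangle.\tag{13}$$

Each inner product is $O(s)$. By Step 1, replacing $q_i$ by its mean changes the expectation of the sum by $O(\sum_in_t^{-2}\delta s^2)=O(\delta s)$. Integration over $\omega_i$ turns the inner product into $\operatorname{Tr}(\Pi_uM^{(i)}\Pi_t\bar M)$. The trace norm of $M-M^{(i)}$ is $\|g_i\|^2/|q_i|\lesssim1\le\delta s$. Thus the right side of (13) has expectation $O(\delta s)$.

Let $s(\eta)=\operatorname{Tr}\,\eta T^2(I+\eta T^2)^{-1}$. Then
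$$\operatorname{Tr}\Pi_t\bar M\Pi_t=\iota_ts(\eta)/\eta_t,\qquad \mathbb Eq_i=\iota_t(n_t-s)+\mathbb E\operatorname{Tr}\Pi_tM^{(i)}\Pi_t.$$
Combining these identities with the estimate for (13), we obtain
$$(n_t-s)(\eta_t-1)=s-s(\eta)+O(\delta s),\qquad t=1,2.\tag{14}$$

**Step 3: stability.** If $\eta\ge1$, then $s(\eta)\ge s$ and some $\eta_t\ge1$. If $\eta\le1$, both inequalities are reversed. In either case, (14) forces $|s(\eta)-s|\lesssim\delta s$. On the other hand,
$$|s(\eta)-s|\ge\frac{|\eta-1|\,(s-s_2)}{\max(1,\eta)}.$$
By (4), $|\eta-1|\lesssim\delta$. Equation (14) also gives $(n_t-s)|\eta_t-1|\lesssim\delta s$ for both types.

If $n_t-s\ge n_t/\Lambda$, it follows that $|\eta_t-1|\lesssim\delta\pi_t$. By Assumption 1(c), this covers at least one type. If it does not cover the other type $t$, then $\pi_t\ge1/2$, and $\eta_t=\eta/\eta_{3-t}=1+O(\delta)$ gives the same bound. Hence $|\mathbb Eq_i-\iota_tn_t|\lesssim\delta s$. ∎

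#### 3.2.3 Concentration of the errors

Fix $u$ and one kind of statistic. Define $\psi$ and $z_i$ by
$$\begin{aligned}\text{first kind:}\quad&\psi=M\Pi_ur,&&z_i=\|\Pi_ug_i\|^2;\\ \text{second kind:}\quad&\psi=\mathcal TQ^{-1}D\Pi_u\theta,&&z_i=n_u1_{t=u}+|\Pi_u\beta_i|_+^2.\end{aligned}$$
Expanding the square with (10) gives, in both cases,
$$U_u=U_u^{(i)}-2\theta_i\psi^{(i)}(\omega_i)+\theta_i^2z_i.\tag{15}$$
On $\mathcal G$ we have $\|\psi^{(i)}\|_*^2\lesssim U_u^{(i)}$ and $z_i\lesssim s+n_t1_{t=u}$.

**Proposition 4.** For a target satisfying (9), in every sub-design missing at most one point,
$$\|U_u-U_u^{(i)}\|_{\mathbb P,2}\lesssim\delta A_u/\sqrt{n_t},\qquad\operatorname{Var}U_u\lesssim\delta^2A_u^2 .$$

*Proof.* By (12) and independence,
$$\|\theta_i\|_{\mathbb P,4}\lesssim K^{1/4}\sqrt{A_t}/n_t,\qquad\|\psi^{(i)}(\omega_i)\|_{\mathbb P,4}\lesssim K^{1/4}\sqrt{A_u}.$$
Since $A_t\lesssim n_tA_u/s$ and $s\le n_t$, equation (15) gives
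$$\|U_u-U_u^{(i)}\|_{\mathbb P,2}\lesssim\frac{\sqrt{KA_tA_u}}{n_t}+\frac{\sqrt KA_t(s+n_t1_{t=u})}{n_t^2}\lesssim\frac{\delta A_u}{\sqrt{n_t}}.$$
Efron–Stein gives the variance bound. ∎

Let $\chi_{ut}$ be the value of $\mathbb EU_u$ for the target $\mathcal T_\omega$ with $\omega\in\Omega_t$. By rotation invariance it does not depend on $\omega$, and $\chi_{ut}\lesssim s$ by (12).

For the target $\mathcal T_{\omega_i}$ and the sub-design without $\omega_i$, the residual is $g_i$ and the coefficient vector is $\beta_i$. Proposition 4 therefore applies to $z_i$ conditionally on $\omega_i$. Together with Proposition 3 and $z_i\lesssim n_t$, it gives
$$\big\|n_t^2z_i/q_i^2-\bar z_t\big\|_{\mathbb P,2}\lesssim\delta s,\qquad\bar z_t=\begin{cases}\chi_{ut}&\text{(first kind)},\\ \chi_{ut}+n_u1_{t=u}&\text{(second kind)}.\end{cases}\tag{16}$$

#### 3.2.4 Computing the expectations

Bounding a term such as $\mathbb E[v_i^2\alpha_i]$ by Cauchy–Schwarz would lose a factor $\sqrt K$, which is too large at exponential sizes. We use (8) so that every such error term contains the factor $\bar Y_i$ instead. By (11), this factor is independent of the invariant fluctuation that it multiplies.

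**Lemma 1.** Let $\psi$ and $\psi^{(i)}$ be random functions, with $\psi^{(i)}$ independent of $(\omega_i,\varepsilon_i)$. Suppose that, for some $\Gamma\ge0$ and all $i$,
$$\mathbb E\|\psi^{(i)}\|^2\lesssim\Gamma^2,\qquad\mathbb E\|\psi-\psi^{(i)}\|\lesssim\delta\pi_t(\Gamma+\sqrt{A_t}).$$
Then
$$\mathbb E\Big[\langle\psi,\iota\bar r\rangle-\sum_i\bar Y_i\psi^{(i)}(\omega_i)/q_i\Big]=O\big(\delta(\Gamma\sqrt A+A)\big).$$

*Proof.* Write $1/q_i=\iota_t(1+\alpha_i)/n_t$. We have $\mathbb E[\bar Y_i\psi^{(i)}(\omega_i)]=\mathbb E\langle\psi^{(i)},\Pi_t\bar r\rangle$. The terms without $\alpha_i$ therefore cancel $\mathbb E\langle\psi,\iota\bar r\rangle$, up to an error
$$O\Big(\delta\sum_t\pi_t\sqrt{A_t}\,(\Gamma+\sqrt{A_t})\Big).$$
For the remaining terms, (11) and Proposition 3 give
$$\mathbb E|\bar Y_i\alpha_i\psi^{(i)}(\omega_i)|\le\|\bar Y_i\|_{\mathbb P,2}\|\alpha_i\|_{\mathbb P,2}\|\psi^{(i)}(\omega_i)\|_{\mathbb P,2}\lesssim\delta\pi_t\sqrt{A_t}\,\Gamma .$$
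We conclude using $\pi_t\le1$ and $\pi_tA_t\lesssim A$. ∎

**Proposition 5.** For a target satisfying (9), and for either kind of statistic,
$$\mathbb EU_u=\mathsf F_u+\sum_t\chi_{ut}\mathsf F_t/n_t+O(\delta A_u).$$

*Proof.* **Step 1: the mean residual.** Apply Lemma 1 to $M\varphi$, where $\varphi$ is deterministic and $\|\varphi\|=\Gamma=\sqrt A$. Its hypotheses follow from (10), Proposition 1 and $\sqrt s/n_t\le\delta\pi_t$. By (8), the bracket in Lemma 1 equals $\langle\varphi,r-\bar r\rangle$. Thus $\|\mathbb Er-\bar r\|\lesssim\delta\sqrt A$. Also, $\mathbb E\|r-r^{(i)}\|\lesssim\delta\sqrt{A_t}$ by (10) and (12). Therefore
$$\mathbb E\langle\Pi_ur,\bar r\rangle+\rho_u^2=\mathsf F_u+O(\delta A_u),\qquad\mathbb E[\bar Y_iv_i]=\mathsf F_t+O(\delta A_t).\tag{17}$$

**Step 2: an exact identity.** Take $\psi$ as in Section 3.2.3. By (10), the quantity $\psi^{(i)}(\omega_i)-\theta_iz_i$ equals $\langle\Pi_ur,g_i\rangle$ for the first kind, and $-b_i\cdot D\Pi_u\theta$ for the second. Substitute (8) into one factor of $\langle\Pi_ur,r\rangle$, or into $D\Pi_u\theta\cdot Q^{-1}Y$. This gives
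$$U_u=U^\circ+\Big[\langle\psi,\iota\bar r\rangle-\sum_i\frac{\bar Y_i\psi^{(i)}(\omega_i)}{q_i}\Big]+\sum_i\frac{\bar Y_iv_iz_i}{q_i^2}.\tag{18}$$
Here $U^\circ=\langle\Pi_ur,\bar r\rangle+\rho_u^2$ for the first kind, and $U^\circ=0$ for the second.

**Step 3: the bracket.** Again by (10),
$$\psi-\psi^{(i)}=-\theta_i\psi_i'-g_i\big(\psi^{(i)}(\omega_i)-\theta_iz_i\big)/q_i ,$$
where $\psi_i'=M^{(i)}\Pi_ug_i$ for the first kind, and $\psi_i'=\mathcal T(Q^{(i)})^{-1}D\Pi_u\beta_i$ for the second. Proposition 1 gives $\|\psi_i'\|\lesssim\sqrt s$, and hence
$$\|\psi-\psi^{(i)}\|\lesssim\frac{\sqrt s}{n_t}\big(|v_i|+|\psi^{(i)}(\omega_i)|\big).$$
Lemma 1 applies with $\Gamma=\sqrt{A_u}$. The bracket in (18) therefore has expectation $O(\delta A_u)$.

**Step 4: the last sum.** The variable in (16) is invariant, so it is independent of $\bar Y_i$. By Cauchy–Schwarz, (12) and (17), the last sum in (18) has expectation
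$$\sum_t\frac1{n_t}\Big(\bar z_t\big(\mathsf F_t+O(\delta A_t)\big)+O(\delta sA_t)\Big)=\sum_t\frac{\bar z_t\mathsf F_t}{n_t}+O(\delta A_u).$$
Adding $\mathbb EU^\circ$, which is given by (17), proves the claim for both kinds. ∎

*Proof of Theorem 1.* Fix either kind of statistic. Proposition 5, applied to the targets $\mathcal T_\omega$, gives the entrywise matrix equation
$$\chi=\mathsf S+\chi D^{-1}\mathsf S+O(\delta s).$$
For the target $(f,0)$, equation (3) now gives
$$(I+\chi D^{-1})\mathsf F=\mathsf R+(\chi-\mathsf S-\chi D^{-1}\mathsf S)D^{-1}\mathsf R=\mathsf R+O\Big(\delta\sum_t\pi_t\mathsf R_t\Big).$$
The error is $O(\delta A)$, because $\mathsf R_t\le A_t$. Propositions 4 and 5 yield $\|U_u-\mathsf R_u\|_{\mathbb P,2}\lesssim\delta A_u$. The three assertions follow from (7). ∎

## Appendix A. Proof of Propositions 1 and 2

We use two known inequalities.

*Matrix Chernoff* [Tro12, Theorem 1.1]. Let $S$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $b$. If $\mathbb ES\succeq aI$, then $\mathbb P(\lambda_{\min}(S)\le a/2)\le ke^{-a/(8b)}$. If $x\ge2e\|\mathbb ES\|$, then $\mathbb P(\|S\|\ge x)\le k2^{-x/b}$.

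*Empirical second moments* [GMPT08, Theorem 2, for $L^2$ and $L^{4/3}$]. Let $q\in\{2,4\}$, with dual exponent $q'$. Let $X_1,\dots,X_k$, $k\ge2$, be i.i.d. in $L^q$ with $\|X_i\|_q^2\le b$. Then $W=\sup_{\|g\|_{q'}\le1}\sum_i\langle X_i,g\rangle^2$ satisfies
$$\mathbb EW\le C\Big(k\sup_{\|g\|_{q'}\le1}\mathbb E\langle X_1,g\rangle^2+b\log k\Big).\tag{19}$$
Moreover, $0\le W-W^{(i)}\le b$ and $\sum_i(W-W^{(i)})\le W$. The inequality for self-bounding functions [BLM13, Theorem 6.12] therefore gives $\mathbb P(W\ge2\mathbb EW+Cbx)\le e^{-x}$.

### A.1 The event $\mathcal G$

Let $Z_{\rm hi}=(\sigma_{\rm hi}(x_i,w_j))$, and define $\mathcal T_{\rm hi}$ from $\sigma_{\rm hi}$ as $\mathcal T$ is defined from $\sigma$. Let $\mathcal G$ be the event that the following hold in every sub-design missing at most two points.

- (G1) $\|g\|\le2|g^\sharp|_-$ for all $g\in V_{\rm lo}\oplus V_{\rm lo}$.
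- (G2) $\|\mathcal T_{\rm hi}\vartheta\|_*\lesssim|\vartheta|_+$ for all vectors $\vartheta$.
- (G3) The rows of $Z_{\rm hi}$ have squared norm $O(ps)$, and its columns have squared norm $O(ns)$.
- (G4) $\|Z_{\rm hi}\|^2\lesssim np$.
- (G5) $|Q^{-1}\zeta|_+\lesssim|\zeta|_-$ for all $\zeta$.

This event is invariant. We check that each property fails with probability at most $e^{(C-C_0/C)L}$. A union bound over the sub-designs only changes $C$.

For (G1), the vector of values of an orthonormal basis of $V_{\rm lo}$ is isotropic. Its squared norm is $\dim V_{\rm lo}\le n_t/(C_0L)$, by the addition theorem. The lower Chernoff bound applies.

For (G2), apply (19) to $X_i=\sigma_{{\rm hi},\omega_i}$, for each type. By duality, $W$ is the squared norm of the map $\vartheta\mapsto\sum_i\vartheta_iX_i$ from Euclidean space to $L^q$. The supremum in (19) is $\|T_{\rm hi}\|_{L^2\to L^q}^2$. By (5), and with $x=C_0L$, we get $W\lesssim n_t$ for $q=2$ and $W\lesssim\sqrt Kn_t$ for $q=4$.

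For (G3), Markov's inequality of order $L$ and Assumption 1(b) bound every squared entry by $e^{2C_0}\Lambda s^2$, outside an event of probability $npe^{-C_0L}$. Given $x_i$, the entries of row $i$ are independent, with second moment $O(s)$. The upper Chernoff bound for the truncated squares gives a row sum $O(ps+s^2)=O(ps)$. Columns are treated in the same way.

For (G4), condition on weights that satisfy (G2). The rows are independent, and their second moment matrix has norm $O(p)$. Truncate the rows at the bound in (G3) and apply the upper Chernoff bound. This gives $\|Z_{\rm hi}\|^2\lesssim np+ps$.

For (G5), first assume (c1). The matrix $\iota D^{-1/2}QD^{-1/2}$ is antisymmetric plus a diagonal matrix with entries at least $1/\Lambda$. Its inverse thus has norm at most $\Lambda$. Now assume (c2), with $n>p$; the other case is symmetric. Then $n-s\ge n-p\ge n/\Lambda\ge4$, so
$$(p-s)\|G'\|\le\Lambda/n,\qquad\|ZG\|^2\le\|G\|\le\Lambda/(np).$$
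Inserting these bounds in (6) proves (G5).

### A.2 Proof of Proposition 1

Let $\mu$ be a signed measure on $\Omega$ that consists of an $L^2$ density and finitely many atoms. Let $\mu_{\rm lo}\in V_{\rm lo}\oplus V_{\rm lo}$ represent integration against $\mu$ on that space. Define the seminorm
$$[\mu]=\|\mu_{\rm lo}\|+\|\mathcal T_{\rm hi}\mu\|_*+|(\mathcal T_{\rm hi}\mu)^\sharp|_- .$$

**Lemma 2.** On $\mathcal G$, consider a sub-design missing at most two points. Let $\vartheta=Q^{-1}((\mathcal T\mu)^\sharp+\zeta)$ and $g=\mathcal T(\mu-\vartheta)$. Then
$$|\vartheta|_++\|g\|_*\lesssim[\mu]+|\zeta|_- .$$

*Proof.* Call the right side $\Gamma$, and let $\kappa=\iota(D-s)$ be the diagonal of $Q$. By (G2) and (G4), every vector $\vartheta'$ satisfies
$$\|\mathcal T_{\rm hi}\vartheta'\|_*+|(\mathcal T_{\rm hi}\vartheta')^\sharp|_-+|\kappa\vartheta'|_-\lesssim|\vartheta'|_+.\tag{20}$$
By (G1) and duality, there is a vector $\vartheta^0$ with $\vartheta^0_{\rm lo}=\mu_{\rm lo}$ and $|\vartheta^0|_+\le2\|\mu_{\rm lo}\|$. The part of $\mathcal T(\mu-\vartheta^0)$ in $V_{\rm lo}\oplus V_{\rm lo}$ vanishes, so
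$$Q(\vartheta-\vartheta^0)=\big(\mathcal T_{\rm hi}(\mu-\vartheta^0)\big)^\sharp-\kappa\vartheta^0+\zeta .$$
Now (G5) and (20) give $|\vartheta|_+\lesssim\Gamma$.

By (20), the function $g_{\rm hi}=\mathcal T_{\rm hi}(\mu-\vartheta)$ satisfies $\|g_{\rm hi}\|_*+|g_{\rm hi}^\sharp|_-\lesssim\Gamma$. Also $g^\sharp=\kappa\vartheta-\zeta$, so $|g^\sharp|_-\lesssim\Gamma$. Applying (G1) and (5) to $g_{\rm lo}=g-g_{\rm hi}$ gives $\|g_{\rm lo}\|_*\lesssim\Gamma$. ∎

For a density $\varphi$, (5) and the dual of the $L^2$ bound in (G2) give $[\varphi]\lesssim\|\varphi\|$. Part (i) of Proposition 1 follows from Lemma 2, with $\zeta=0$ or with $\mu=0$.

For part (ii), take $\zeta=0$ and let $\mu$ be the unit mass at $\omega_i$, in the sub-design without $\omega_i$. By (5) and (G3), $[\mu]\lesssim\sqrt s$. Lemma 2 then bounds $g_i$ and $\beta_i$. Since $\mathcal T_{\rm hi}(\omega_i,\omega_i)=0$,
$$|g_i(\omega_i)|\le\sqrt{\dim V_{\rm lo}}\,\|g_i\|+|\beta_i|_+\,|\mathcal T_{{\rm hi},\omega_i}^\sharp|_-\lesssim s .$$
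Hence $|q_i|\lesssim n_t$. Finally, (G5) gives $|q_i|^{-1}=|(Q^{-1})_{ii}|\lesssim1/n_t$. ∎

### A.3 Proof of Proposition 2

Put $\mu=\iota\bar r-\bar\theta$ and $\zeta_i=\pi_t\bar Y_i$. By (8),
$$Q(\theta-\bar\theta)=(\mathcal T\mu)^\sharp+\zeta,\qquad r-\bar r=\mathcal T\big(\mu-(\theta-\bar\theta)\big).$$
By Lemma 2, it suffices to prove $\mathbb E|\zeta|_-^4+\mathbb E[\mu]^4\lesssim A^2$. The first term is $O(\sum_t\pi_t^4A_t^2)=O(A^2)$, by (9) and $K\le n_t$.

For the second term, fix a type $t$. Up to sign, the corresponding part of $\mu$ is $\mu'/n_t$ plus a density of norm $O(\sqrt{A_t}/n_t)=O(\sqrt A)$, which accounts for the deleted points. Here
$$\mu'=\sum_{i\text{ of type }t}(\bar Y_ie_i-\Pi_t\bar r)$$
is a sum of at most $n_t$ i.i.d. centered measures.

For at most $n_t$ i.i.d. vectors $X_i$ in a Hilbert space, expanding the fourth power gives
$$\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|^4\le C\Big(n_t^2(\mathbb E\|X_1\|^2)^2+n_t\mathbb E\|X_1\|^4\Big).\tag{21}$$
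Let $g=\mathcal T_{\rm hi}\mu'$ and $\Gamma=n_tsA_t$. By (5), (9), (21) and $K\le n_t$,
$$\mathbb E\|\mu'_{\rm lo}\|^4+\mathbb E\|g\|^4\lesssim\Gamma^2 .$$
Next, apply (21) to the scalar $g(\omega)$ and integrate over $\omega$. Using Minkowski's inequality for the first term,
$$\mathbb E\|g\|_4^4\lesssim\big(n_t^2A_t^2+n_tKA_t^2\big)\|\sigma_{\rm hi}\|_4^4\lesssim K\Gamma^2 .$$
The function $g$ is supported on the other copy of the sphere, and it is independent of the points there. Hence
$$\mathbb E|g^\sharp|_-^4\le\mathbb E\|g\|^4+\mathbb E\|g\|_4^4/m\lesssim\Gamma^2 .$$
Altogether, $\mathbb E[\mu'/n_t]^4\lesssim(\pi_tA_t)^2\lesssim A^2$. ∎

## Appendix B. Proof of Theorem 2

We return to the original normalization, and $O(\cdot)$ has its usual meaning.

### B.1 Bounds at every degree

Let $B_k=\binom{k+d-1}{k}$, with $B_k=0$ for $k<0$. The dimensions $N_k=B_k-B_{k-2}$ increase with $k$, and
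$$N_k\ge\binom{k+d-2}{k}\ge\max\Big\{\Big(1+\frac{d-2}k\Big)^k,\Big(1+\frac k{d-2}\Big)^{d-2}\Big\}.\tag{22}$$
In particular,
$$B_k\le\Big(1+\frac k{d-1}\Big)N_k\le N_k^{1+1/(d-2)}.\tag{23}$$

**Lemma 3.** We have $\gamma_k\le3^k$ and $\gamma_k^2\le9B_k$. Moreover, for $0<\epsilon\le1/2$ and $c_\epsilon=9^{-1/\epsilon}$,
$$\gamma_k^2\le9B_k^\epsilon+81e^{-c_\epsilon d}B_k\qquad\text{for all }k.$$

*Proof.* Each factor in (1) lies in $[1,3]$, which gives the first bound. With $x_j=j/(d-1)$, we have $B_k=\prod_{j=1}^k(1+1/x_j)$. Therefore
$$\gamma_k^2\le9B_k\prod_{j=1}^k\phi(x_j),\qquad\phi(x)=\frac{x(3+4x)^2}{(1+x)(1+4x)^2}=1-\frac1{(1+x)(1+4x)^2}.$$
Thus $\phi\le1$, which gives the second bound.

For $x\le c_\epsilon$, we also have $\phi(x)\le9/(1+1/x)\le\min\{(1+1/x)^{\epsilon-1},1/9\}$. If $k\le c_\epsilon(d-1)$, the product is therefore at most $B_k^{\epsilon-1}$. Otherwise it is at most $9^{-\lfloor c_\epsilon(d-1)\rfloor}\le9e^{-c_\epsilon d}$. ∎

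Put $K_0=\max\{1,\sup_k(h_k\gamma_k)^2\}$. Since $h_k\le1$, Lemma 3 gives
$$K_0\le9y^\epsilon+81e^{-c_\epsilon d}y\qquad\text{whenever }y\ge\max\{1,\sup_kh_k^2B_k\}.\tag{24}$$
If $s\ge1$, then (23) and $h_kN_k\le s$ allow the choice $y=s^{1+1/(d-2)}$.

**Lemma 4.** Let $\sigma$ have polynomial growth, and let $s\ge1$. There is a constant $C$, depending on $\sigma$, such that Assumption 1(a),(b) holds whenever $\Lambda\ge L^C/(\nu s)$ and $K\ge CK_0/(\nu s)^2$.

*Proof.* The variable $\sqrt d\langle x,w\rangle$ is uniformly sub-Gaussian, so $\|\sigma\|_q\le q^{O(1)}$ for $q\ge2$. Also $\nu s\le\|\sigma\|^2$, so $\Lambda\ge L$ and $K\ge K_0$. Condition (a) follows from $\dim V_{\rm lo}\le\|\sigma\|^2/(\Lambda\nu)$. Next, (1) and the addition theorem give
$$\|\sigma_{\rm lo}\|_4^2\le2\sqrt{K_0}\|\sigma\|^2,\qquad\sup|\sigma_{\rm lo}|^2\le s\|\sigma\|^2.$$
Condition (b) follows from the triangle inequality. ∎

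Define the tail energy $\tau(y)=\sum_{k:N_k\ge y}N_k\xi_k^2$. If $N_k\ge2m$, then $h_k\le1/2$, and so $h_k\ge\xi_k^2/(2\nu)$. If $s\le m/2$, then (2) gives $\nu\le4\lambda/n$. Consequently,
$$\frac{\tau(2m)}2\le\nu s\le\|\sigma\|^2,\qquad s\ge m\min\Big\{\frac12,\frac{\tau(2m)}{8\lambda}\Big\}.\tag{25}$$

### B.2 Polynomial scaling

In part 1, $N_{\ell+1}\ge2m$ for large $d$. The Gegenbauer coefficients of $\sigma$ converge to its Hermite coefficients, so $\tau(2m)\ge\mu_{>\ell}^2-o(1)$. By (25), $s\asymp m$, $\nu\asymp1/m$ and $L\asymp\log d$.

For $k<4\ell$, we have $\gamma_k=O(1)$. For $k\ge4\ell$, Lemma 3 and (23) give $(h_k\gamma_k)^2\le9s^2N_k^{-1/2}=O(1)$. Thus Lemma 4 applies with $K=O(1)$ and $\Lambda=(\log d)^{O(1)}$.

If $\kappa_2\le\kappa_1$, then $n\nu/\lambda=O(1)$, and (c1) holds. If $\kappa_2>\kappa_1$, we use the smallest eigenvalue bound in [HLM24, Appendix D.2]. Under the hypotheses of part 1, it provides $c>0$ such that, for every $C$ and all large $d$,
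$$\mathbb P\big(\lambda_{\min}(Z^{\mathsf T}Z)<cn\big)\le d^{-C}.$$
Apply it to every set of $n-2$ rows. Deleting columns cannot decrease this eigenvalue, so (c2) holds. This proves part 1.

We also justify the claims made in Section 2.4. The limits of $h_k$ follow from $\nu\asymp1/m$, $N_k\xi_k^2\to\mu_k^2$ and $h_k\le s/N_k$. The degrees above $\ell$ give $s-s_2\asymp m$. Finally,
$$\det(I-\mathsf SD^{-1})=\frac\lambda{n\nu}+\frac{(s-s_2)(n+p-2s)}{np}.$$
The first term is bounded below if $n=O(p)$, and the second if $p=o(n)$.

### B.3 Sub-exponential and exponential scalings

Let $\varpi$ denote any factor of size $m^{o(1)}$ in part 2, or of size $e^{o(d)}$ in part 3. Let $k(y)$ be the least $k$ with $N_k\ge y$. For large $d$, the density of $\sqrt d\langle x,w\rangle$ is bounded below on $I$. Hence $\tau(y)\ge c\operatorname{dist}_{k(y)}(\sigma)^2$.

By (22), $k(y)=o(\log y)$ if $y\to\infty$ and $\log y=o(d)$. In general, $k(y)\le dy^{1/(d-2)}$. In both parts, therefore,
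$$\tau(y)\ge1/\varpi\qquad\text{whenever }\log y=O(\log(np)).$$
Equation (25) now gives $s\ge m/\varpi$, $\ 1/\varpi\le\nu m\le\varpi$, and $L\asymp\log(np)$. Lemma 4 applies with $\Lambda=\varpi$ and $K=\varpi K_0$.

To verify (c), put $\tau_*=\tau(e^{(C_0+3)L})\ge1/\varpi$, and let $C'$ be a large constant. If $n/p\le L^{C'}/\tau_*$, then $n\nu/\lambda\le\varpi$, and (c1) holds with $\Lambda=\varpi$.

Suppose instead that $n/p>L^{C'}/\tau_*$. The Gram matrix of the functions $\sigma(\cdot,w_j)$ dominates the Gram matrix of their components in the degrees that define $\tau_*$. The latter has diagonal entries $\tau_*$. Its off-diagonal entries have second moment $\sum N_k\xi_k^4\le\tau_*^2e^{-(C_0+3)L}$, where the sum runs over those degrees. Markov's inequality for the Frobenius norm shows that the full Gram matrix is at least $\tau_*I/2$, with probability at least $1-e^{-C_0L}/2$.

Condition on such weights, and discard row $i$ if $\max_j\sqrt d|\langle x_i,w_j\rangle|>L$. This happens with probability at most $2pe^{-L^2/2}$. For large $d$, a truncated row therefore has second moment matrix at least $\tau_*I/4$, and squared norm at most $pL^{O(1)}$. By the lower Chernoff bound, every set of $n-2$ rows satisfies $Z^{\mathsf T}Z\succeq n\tau_*I/10$, outside an event of probability $e^{-C_0L}/2$. Since $\nu p/\tau_*\le\varpi$, condition (c2) holds with $\Lambda=\varpi$.

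In both cases, $\mathcal E\le\varpi\sqrt{K_0/s}$. In part 2, (24) with arbitrarily small fixed $\epsilon$ gives $K_0=m^{o(1)}$. In part 3, $s^{1/(d-2)}=e^{o(d)}$, and (24) with $\epsilon=1/2$ gives $K_0/s\le\varpi(s^{-1/2}+e^{-d/81})$. This proves parts 2 and 3.

**Examples.** Let $\sigma$ be piecewise polynomial. Let $j\ge0$ be the lowest order of a derivative that jumps at some interior point $x_0$ of $I$. The best approximation $P$ of degree $k\ge2$ is bounded in $L^2(I)$. Markov's inequality for polynomials then gives $\sup_I|P^{(j+1)}|\le k^C$. On an interval of small length $h$ centered at $x_0$, the polynomial $P$ is within $L^2$ distance $k^Ch^{j+3/2}$ of a polynomial of degree $j$. The distance from $\sigma$ to all such polynomials is at least $ch^{j+1/2}$. Taking $h=c'k^{-C}$ gives the lower bound required in part 3.

For $\tanh$, take $I=[-1,1]$ and use $\tanh x=\sum_{j\ge1}2x/(x^2+a_j^2)$, where $a_j=(j-\frac12)\pi$. In the Chebyshev basis of the second kind, the coefficient of degree $2l+1$ of $x/(x^2+a^2)$ is $2(-1)^l(a+\sqrt{a^2+1})^{-2l-2}$. All terms of the series thus contribute with the same sign. Since the Chebyshev weight is at most one, $\operatorname{dist}_k(\tanh)\ge ce^{-Ck}$. The logistic function follows by rescaling.

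### B.4 Doubly exponential scaling for ReLU

For ReLU, $\xi_0\asymp1$, $|\xi_1|\le\xi_0$, and $\xi_k=0$ for odd $k\ge3$. The explicit coefficients in [Bac17, Appendix D] give
$$|\xi_{k+2}/\xi_k|=|k-1|/(k+d+1)\qquad(k\text{ even}).$$
Hence $h_k$ decreases along the even degrees. For even $k$, the even degrees up to $k$ have total dimension $B_k$, so $h_kB_k\le s$. In degree one, $B_1=d\le s$. We may therefore take $y=s$ in (24), and obtain
$$K_0\le9s^{1/2}+81e^{-d/81}s.\tag{26}$$

Put $u_k=\xi_k^2B_k$. For even $k\ge2$,
$$1\le\frac{u_k}{u_{k+2}}=\frac{(k+d+1)(k+1)(k+2)}{(k+d)(k-1)^2}\le\Big(1+\frac3{k-1}\Big)^3 .$$
Also, $B_k/B_j\ge\big((k+d-1)/(j+d-1)\big)^{d-1}$ for $j\le k$. For even $2\le j\le k$, it follows that
$$1\le u_j/u_k\le C(k/j)^5\le Cd^5(B_k/B_j)^{5/(d-1)}.\tag{27}$$

Let $k_*$ be the largest even degree with $\xi_{k_*}^2>\nu$. Since $\nu\le\|\sigma\|^2/s\le e^{-d}$, we have $k_*\ge2$ for large $d$. Moreover, $B_{k_*}\le2s$ and $\xi_{k_*}^2\le(d+3)^2\nu$. Combine (27) with $\xi_1^2\le\xi_0^2=(d+1)^2\xi_2^2$. For $d\ge41$, this gives
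$$\xi_j^2\le Cd^9\,\nu\,(s/B_j)^{9/8}\qquad(0\le j\le k_*).\tag{28}$$

All degrees in $V_{\rm lo}$ are at most $k_*$, and $N_0+\dots+N_j\le2B_j$. Thus (28) yields
$$\dim V_{\rm lo}\le2s(Cd^9/\Lambda)^{8/9}.$$
Comparison with an integral gives $\sum_{j\le k_*}N_jB_j^{-\alpha}\le Cs^{1-\alpha}$ for $0\le\alpha\le7/8$. Together with (1), (28) and Lemma 3 at $\epsilon=1/2$, this gives
$$\sup|\sigma_{\rm lo}|\le\sum_{j\le k_*}N_j|\xi_j|\le Cd^5\sqrt\nu\,s,$$
$$\|\sigma_{\rm lo}\|_4^2\le\sum_{j\le k_*}\gamma_jN_j\xi_j^2\le Cd^9\nu\big(s^{5/4}+e^{-d/162}s^{3/2}\big).$$
The case $j=0$ of (28) gives $\sup|\sigma|^2=d\le Cd^{10}\nu s^{9/8}$.

These bounds and (26) verify Assumption 1(a), (b) and (c1) with
$$\Lambda=(dL)^C+e^{c_*d},\qquad K=Cd^{20}\big(s^{1/2}+e^{-d/81}s\big).$$
We have $\nu/(p\lambda)=1/((n-s)(p-s))\le1$, and hence $L\le C\log(np)\le Ce^{c_*d}$. Since $s\ge e^d$, for large $d$,
$$\mathcal E\le e^{Cc_*d}\big(e^{-d/4}+e^{-d/162}\big),$$
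with $C$ absolute. A sufficiently small $c_*$ gives $\mathcal E\le e^{-c_*d}$. This proves part 4. ∎

It remains to prove the claim $s_2=o(s)$ from Section 2.4. Suppose that $\log s/\log d\to\infty$. Then $k_*\to\infty$, because $\nu\le1/s$ and $\xi_k^2$ is at least a power of $1/d$ for each fixed even $k$. Put $y=u_{k_*}/\nu$.

By (23) and (27), the even degrees in $(k_*,2k_*]$ contribute at least $cy\min(k_*,d)$ to $s$. On the other hand, $h_k\le\min(1,y/B_k)$ for every even $k$. Therefore
$$s_2\le d+\int_0^\infty\min(1,y/x)^2\,dx=d+2y=o(s).$$
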